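# A short proof of the alternative theorems for nonlinear projection equations, with applications to generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

*Keywords:* Nonlinear projection equations; Exceptional families; Borsuk's antipodal theorem; Generalized complementarity problems

## 1. Introduction

Let $f,g,h:R^n\to R^n$ be continuous, and let $\Pi_K$ be the Euclidean projection onto a nonempty closed convex set $K\subset R^n$. This note concerns the nonlinear projection equation (NPE)

$$h(x)=\Pi_K(g(x)-f(x)),\qquad x\in R^n. \tag{1}$$

Taking $g(x)=h(x)=x$ gives the variational inequality for $f$ on $K$. Taking $h=g$ and $K=R^n_+$ gives the generalized complementarity problem (GCP)

$$g(x)\ge 0,\qquad f(x)\ge 0,\qquad f(x)^{\mathrm T}g(x)=0. \tag{2}$$

Zhao and Sun [13, Theorem 2.1] proved that, when $g+h$ is injective, NPE has either a solution or an exceptional family of type (A). Such a family consists of solutions of perturbed equations that escape to infinity. They also proved a companion theorem, without injectivity, for families of type (B). From the first theorem they derived existence results for GCP.

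Exceptional families go back to Smith [12] and to Isac, Bulavski and Kalashnikov [8], who used topological degree. Later treatments of complementarity problems and variational inequalities use Leray–Schauder alternatives [7], relate exceptional families to coercivity [2], or avoid both degree and the Leray–Schauder alternative [9]. Carbone and Zabreiko [4] treated implicit complementarity problems by a change of variables and by the Skrypnik degree. The theorem for type (B) is an instance of the Leray–Schauder alternative, which has well-known degree-free proofs [6,11].

The theorem for type (A) lies deeper, because the identity is replaced by an arbitrary continuous injection. Its proof in [13] uses the degree, its homotopy invariance and solution property, and the theorem that a continuous injection has degree $\pm1$. One could instead change variables by means of invariance of domain. That would only move the difficulty, since invariance of domain is essentially a special case of the theorem (Remark 2.2).

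We prove both theorems by applying Borsuk's antipodal theorem to one explicit map, formula (6) below. Its zeros either accumulate at a solution or form the exceptional family. No degree is used and no theorem about injective maps is quoted. Injectivity serves only to cancel $G$ in an equality $G(a)=G(b)$.

Two classical ideas lie behind the formula. The deformation of an injective map to an odd one comes from the usual derivation of invariance of domain from Borsuk's theorem (see [5, Section 4]). The replacement of a homotopy parameter by a cut-off function of $x$ comes from degree-free proofs of the Leray–Schauder alternative (see [6]). Our contribution is to combine them in a map whose zeros are already the required points.

Section 2 contains this proof. Section 3 derives the existence results for GCP in [13] from a single inequality. One of those results requires a correction to a definition, as a counterexample shows. Section 4 concludes.

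## 2. The alternative theorems for NPE

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The normal cone of $K$ at $z\in K$ is

$$\mathcal N_K(z)=\{w:\ w^{\mathrm T}(y-z)\le0\ \text{ for all } y\in K\}.$$

The projection is continuous and has the elementary characterization

$$z=\Pi_K(y)\iff z\in K\ \text{ and }\ y-z\in\mathcal N_K(z). \tag{3}$$

The only topological theorem we quote is the following.

**Lemma 2.1** (Borsuk [3]). *Let $B\subset R^n$ be a closed ball centred at the origin. If $F:B\to R^n$ is continuous and $F(-x)=-F(x)$ on the boundary of $B$, then $F$ has a zero.*

This is a standard form of the Borsuk–Ulam theorem: no continuous map from the ball to the sphere is odd on the boundary [10, Theorem 2.1.1]. It has elementary proofs that need no degree theory, by Tucker's lemma [10, Section 2.3] or by complementary pivoting [1].

The next definition covers both types of family.

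**Definition 2.1.** Let $G:R^n\to R^n$ and $\hat x\in R^n$. We call $\{x^r\}_{r>0}\subset R^n$ a *$G$-exceptional family* for NPE with respect to $\hat x$ if $\|x^r\|\to\infty$ as $r\to\infty$ and there are numbers $\alpha_r>0$ such that

$$z^r:=h(x^r)+\alpha_r\big(G(x^r)-G(\hat x)\big)\in K,\qquad g(x^r)-f(x^r)-z^r\in\mathcal N_K(z^r). \tag{4}$$

For $G=g+h$ this is exactly an exceptional family (A) [13, Definition 2.1]. For $G(x)=x$ it is exactly an exceptional family (B) [13, Definition 2.2].

Put $\phi(x)=h(x)-\Pi_K(g(x)-f(x))$. The zeros of this continuous map are the solutions of NPE. By (3), condition (4) is equivalent to

$$\phi(x^r)=-\alpha_r\big(G(x^r)-G(\hat x)\big). \tag{5}$$

**Theorem 2.1.** *Suppose that $f,g,h,G:R^n\to R^n$ are continuous and $G$ is injective. For every $\hat x\in R^n$, NPE has a solution or a $G$-exceptional family with respect to $\hat x$.*

**Proof.** After a translation of the variable, $\hat x=0$. For $r>0$ consider the continuous map

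$$F_r(x)=G(x)-G\big(-(\|x\|-r)_+\,x\big)+(r-\|x\|)_+\,\phi(x),\qquad \|x\|\le r+1. \tag{6}$$

On the sphere $\|x\|=r+1$ it equals $G(x)-G(-x)$, which is odd. By Lemma 2.1, $F_r$ has a zero $x^r$.

If $\|x\|\ge r$, then $F_r(x)=G(x)-G(-tx)$ with $t\ge0$ and $x\ne0$, and this is nonzero because $G$ is injective. Hence $\|x^r\|<r$, and the equation $F_r(x^r)=0$ reads

$$\phi(x^r)=-\frac{G(x^r)-G(0)}{r-\|x^r\|}. \tag{7}$$

This is (5) with $\alpha_r=1/(r-\|x^r\|)>0$. If $\|x^r\|\to\infty$ as $r\to\infty$, then $\{x^r\}$ is a $G$-exceptional family. Otherwise $x^{r_k}$ converges to a point $x^*$ along some sequence $r_k\to\infty$, and (7) gives $\phi(x^*)=0$. □

The choices $G=g+h$ and $G(x)=x$ give the two alternative theorems.

**Corollary 2.1** (Zhao and Sun [13, Theorems 2.1 and 2.2]). *Suppose that $f,g,h:R^n\to R^n$ are continuous and that NPE has no solution. Let $\hat x\in R^n$.*

(a) *If $g+h$ is injective, NPE has an exceptional family (A) with respect to $\hat x$.*

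(b) *In all cases, NPE has an exceptional family (B) with respect to $\hat x$.*

The following two remarks are not needed for any proof in this note.

**Remark 2.1.** The proofs in [13] place $x^r$ on the sphere $\|x-\hat x\|=r$, although the statements do not require it. This too can be recovered. Let $\hat x=0$, fix $r$, and suppose that $\phi$ has no zero. Using $k\phi$ in place of $\phi$ in (6), for $k=1,2,\dots$, gives points $y^k$ with

$$G(y^k)-G(0)=-t_k\phi(y^k),\qquad t_k=k(r-\|y^k\|)>0.$$

On the ball $\|y\|\le r$, the map $G$ is bounded and $\phi$ is bounded away from zero, so $\{t_k\}$ is bounded. A cluster point $(y,t)$ of $\{(y^k,t_k)\}$ therefore satisfies $\|y\|=r$ and $G(y)-G(0)=-t\phi(y)$. Injectivity forces $t>0$, so (5) holds at $y$ with $\alpha_r=1/t$.

**Remark 2.2.** Corollary 2.1(a) implies invariance of domain, so every proof of it must have real topological content. Let $T$ be a continuous injection of the closed unit ball of $R^n$ into $R^n$ with $T(0)=0$. Put $\delta=\min_{\|y\|=1}\|T(y)\|>0$, and let $\|b\|<\delta$. Take

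$$G(x)=T\Big(\frac{x}{1+\|x\|}\Big),\qquad K=\{0\},\qquad f\equiv0,\qquad g\equiv b,\qquad h=G-b.$$

An exceptional family (A) with respect to $0$ would satisfy $(1+\alpha_r)G(x^r)=b$. This is impossible, since $\liminf_{\|x\|\to\infty}\|G(x)\|\ge\delta$. Thus $G(x)=b$ is solvable, and the image of $T$ contains a neighbourhood of $T(0)$.

## 3. Existence of solutions to generalized complementarity problems

We now take $h=g$ and $K=R^n_+$. Then $\phi_i(x)=\min\{g_i(x),f_i(x)\}$, and NPE is the problem (2). As in [13], $g$ is called *proper with respect to $R^n_+$* if bounded subsets of $R^n_+$ have bounded preimages under $g$. Write

$$p_i(x,y)=(g_i(x)-g_i(y))(f_i(x)-f_i(y)).$$

**Definition 3.1** (cf. [13, Definitions 3.2, 3.4 and 3.5]). With respect to $g$, the map $f$ is called

(a) a *quasi-$P_*$-map* if, for some $\kappa\ge0$ and all $x\ne y$,

$$f(y)^{\mathrm T}(g(x)-g(y))>\kappa\sum_i p_i(x,y)_+\ \Longrightarrow\ f(x)^{\mathrm T}(g(x)-g(y))\ge0; \tag{8}$$

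(b) a *quasi-$P_*^M$-map* if the same holds with $\max_i p_i(x,y)$ in place of the sum;

(c) a *$P(\tau,\alpha,\beta)$-map*, where $\tau,\alpha\ge0$ and $0\le\beta<1$, if for all $x\ne y$,

$$(1+\tau)\max_i p_i(x,y)+\min_i p_i(x,y)\ge-\alpha\|g(x)-g(y)\|^\beta. \tag{9}$$

Since $\max_i p_i\le\sum_i(p_i)_+$, property (b) implies (a). Definition 3.5 of [13] is printed with $\|x-y\|^\beta$ on the right of (9), whereas the proof given there uses $\|g(x)-g(y)\|^\beta$. The two agree when $g$ is the identity. Remark 3.1 shows that the printed condition does not suffice in general.

The next statement comprises Theorems 3.1 and 3.2 of [13], and Theorem 3.3 of [13] with this correction.

**Theorem 3.1.** *Suppose that $f,g:R^n\to R^n$ are continuous, that $g$ is injective and proper with respect to $R^n_+$, and that $f$ has one of the properties in Definition 3.1. If $g(\hat x)\ge0$ and $f(\hat x)>0$ for some $\hat x$, then GCP is solvable.*

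**Proof.** Put $u=g(\hat x)$, $v=f(\hat x)$ and $c=u^{\mathrm T}v$. Suppose that there is no solution. Theorem 2.1 then gives a $g$-exceptional family $\{x^r\}$ with respect to $\hat x$. For all large $r$, the point $x=x^r$ differs from $\hat x$, so $d=g(x)-u\ne0$. Equation (5) becomes

$$\min\{g_i(x),f_i(x)\}=-\alpha_rd_i,\qquad i=1,\dots,n.$$

In particular $(1+\alpha_r)g_i(x)\ge\alpha_ru_i$, so $g(x)\ge0$. Also $f_i(x)\ge-\alpha_rd_i$. Equality holds here when $d_i>0$, because the minimum is then negative and cannot be $g_i(x)$. Whatever the sign of $d_i$, we obtain

$$d_if_i(x)\le-\alpha_rd_i^2. \tag{10}$$

Consequently

$$f(x)^{\mathrm T}d<0,\qquad p_i(x,\hat x)\le-d_iv_i=u_iv_i-v_ig_i(x)\le u_iv_i. \tag{11}$$

In cases (a) and (b), the conclusion of (8) fails for $y=\hat x$, and hence so does its hypothesis. Thus $v^{\mathrm T}d\le\kappa\sum_ip_i(x,\hat x)_+\le\kappa c$, which gives

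$$v^{\mathrm T}g(x)\le(1+\kappa)c.$$

In case (c), (11) gives $\max_jp_j(x,\hat x)\le c$ and $\min_jp_j(x,\hat x)\le c-v_ig_i(x)$ for every $i$. By (9),

$$\max_i v_ig_i(x)\le(2+\tau)c+\alpha\|g(x)-u\|^\beta.$$

Since $v>0$, $g(x)\ge0$ and, in case (c), $\beta<1$, each estimate confines $g(x^r)$ to a bounded subset of $R^n_+$ for large $r$. As $g$ is proper, this contradicts $\|x^r\|\to\infty$. □

**Remark 3.1.** Let $n=2$ and

$$g(x)=(x_1^{1/3},\,x_2^{1/3}),\qquad f(x)=(1,\ x_1^{1/3}-1).$$

Then $g$ is a homeomorphism of $R^2$, and $\hat x=(8,0)$ satisfies $g(\hat x)\ge0$ and $f(\hat x)>0$. Since $p_1=0$ and $|s^{1/3}-t^{1/3}|\le2|s-t|^{1/3}$ for real $s,t$, we have

$$\max_ip_i(x,y)+\min_ip_i(x,y)=p_2(x,y)\ge-4\|x-y\|^{2/3}.$$

So the condition printed in [13, Definition 3.5] holds with $\tau=0$, $\alpha=4$ and $\beta=2/3$. Yet GCP has no solution: $f_1\equiv1$ forces $g_1(x)=0$, and then $f_2(x)=-1$.

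## 4. Conclusions

Both alternative theorems of Zhao and Sun follow, under their original hypotheses, from Borsuk's theorem applied to the map (6) and the extraction of a convergent subsequence. For strictly feasible GCP with $f,g$ continuous and $g$ injective and proper with respect to $R^n_+$, inequality (10) then yields their three existence theorems, the last with its growth condition corrected to (9).
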